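# Matching the Ideal Linear ROC Curve under Log-Concave Mixtures: A Quasi-Polynomial Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

The ideal ROC curve for linear classifiers uses the best slope and intercept for every cost asymmetry. We show that this curve can be matched from samples, up to any fixed additive error, whenever each class is a mixture of at most $k$ log-concave densities on $\mathbb R^d$. The number of samples and of real arithmetic operations is quasi-polynomial in $dk$. The components are not observed, and nothing is assumed about their separation, covariances or weights. By comparison, estimating the mixture has statistical query complexity $d^{\Omega(k)}$ already for Gaussians. Our classifiers are piecewise polynomial thresholds; insisting on linear ones makes the problem NP-hard. The guarantee extends to arbitrary labels when the features follow such a mixture, and to competition with any Boolean function of a fixed number of halfspaces. The algorithm cuts space into convex cells. In each cell, semidefinite programming either certifies that all halfspaces are close to low-degree polynomials, or yields a linear cut that reveals information about the hidden component. There are only $\log k$ nats of such information.

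## 1 Introduction

An ROC curve records what a family of classifiers can achieve as the relative cost of the two kinds of error varies. Bach, Heckerman and Horvitz (2004) observed that the best slope of a linear classifier changes along this curve, and proposed to retrain at every cost asymmetry. Using mixtures of Gaussians as class-conditional densities, they also showed that a convex training loss can miss the classifier that is best for the testing cost. This leaves a basic question: can an efficient method reach the ideal curve in their model?

The question is one of agnostic learning. With no assumption on the features, polynomial time is ruled out under standard hardness assumptions (Daniely, 2016, Tiegel, 2023). For a *single* log-concave density, polynomial regression succeeds in polynomial time at every fixed accuracy (Kalai et al., 2008, Kane et al., 2013). Recent work gives faster multiplicative guarantees in that setting (Diakonikolas et al., 2026, Zheng, 2026). Mixtures are different. Their components can have wildly different widths across the decision boundary, so that no polynomial of fixed degree approximates the classifier.

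One could first estimate the mixture. For general Gaussian components, the known algorithms have an exponent of $d$ that grows with $k$ (Moitra and Valiant, 2010, Bakshi et al., 2022). Statistical query algorithms need complexity $d^{\Omega(k)}$, for $k$ up to a small power of $d$ (Diakonikolas et al., 2017). Faster clustering is known for separated Gaussians that share their mean or their covariance (Anderson et al., 2024).

In this paper, we show that the mixture need not be estimated. At any fixed accuracy, time $\exp(\mathrm{polylog}(dk))$ suffices for every mixture of $k$ log-concave densities. For $k=1$ this is slower than polynomial regression. For $k$ polynomial in $d$, we know of no earlier quasi-polynomial bound, even for Gaussian components.

The main idea is to charge the work of the algorithm to the entropy of the hidden component. A log-concave mixture remains one after restriction to a convex set. If polynomial approximation cannot be certified on that set, we show how to find a linear function along which the components differ. Cutting along it reduces the entropy, although the algorithm never identifies a component. Section 2 states the result, Section 3 gives the algorithm, and Section 4 analyzes it.

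The closest method is that of Diakonikolas et al. (2026). They build a recursive convex partition, using isoperimetry to find the cuts, in order to compare a log-concave law with a conditioned version of itself. In our setting there is no log-concave reference law to sample from. We also use the outlier removal of Dunagan and Vempala (2004), the link between Poincaré inequalities and sums of squares of Kothari and Steinhardt (2017), the entropy argument of Brandão and Harrow (2013), reweighting by squared linear forms (Barak et al., 2015), and random tensor contractions (Ma et al., 2016). Proposition 3 is a certificate of anti-concentration for general log-concave laws. Bakshi et al. (2024) gave quasi-polynomial certificates for other non-Gaussian families, including bounded product laws and uniform laws on $\ell_p$ balls.

## 2 Problem overview

### 2.1 Asymmetric costs and ROC curves

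Let $(x,y)$ be random in $\mathbb R^d\times\{-1,1\}$. The cost of a classifier $h$ at asymmetry $\gamma\in[0,1]$ is
$$R_\gamma(h)=\gamma P\{h(x)=-1,\,y=1\}+(1-\gamma)P\{h(x)=1,\,y=-1\}.$$
Its ROC point $(u,v)$ consists of its false positive and true positive rates. Choosing randomly among classifiers attains the convex hull of their ROC points.

A linear classifier is the sign of an affine function, with $\operatorname{sign}(0)=1$. We write $\mathcal H_q$ for the set of Boolean functions of $q$ linear classifiers.

### 2.2 Log-concave mixtures

A *$k$-mixture* is a convex combination of at most $k$ log-concave densities on $\mathbb R^d$. We denote by $J$ the unobserved component from which $x$ is drawn.

Log-concavity is preserved by affine maps, convolution, and conditioning on a convex set. We use two further facts, in which $c$ and $C_0$ denote positive absolute constants whose values may change from line to line. A real log-concave variable $Y$, not necessarily centered and possibly constant, with $EY^2=\sigma^2>0$ satisfies
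$$P\{|Y|>t\sigma\}\le 2e^{-ct},\qquad P\{|Y|>\sigma/2\}\ge c,\qquad P\{|Y|\le t\sigma\}\le C_0t \tag{1}$$
(see Brazitikos et al., 2014). In particular $\|Y\|_r\le C_0r\sigma$ for $r\ge1$. If $z$ is an affine image of a log-concave vector in $\mathbb R^d$ and has covariance $\Sigma$, then every polynomial $F$ satisfies
$$\operatorname{Var}F(z)\le C_0\log(d+1)\,E[\nabla F(z)^\top\Sigma\,\nabla F(z)] \tag{2}$$
(Klartag, 2023). The logarithm has since been removed (Bizeul et al., 2026), but we do not need this.

### 2.3 Learning from data

The algorithm receives $d$, $k$ and independent copies of $(x,y)$. Real arithmetic, square roots and uniform random draws have unit cost.

**Theorem 1** *Fix $\varepsilon\in(0,1)$ and an integer $q\ge1$. There are a constant $C=C(\varepsilon,q)$ and an algorithm that uses at most $C\exp((\log dk)^C)$ samples and operations, and either reports failure or returns classifiers $h_\gamma$, $\gamma\in[0,1]$, of which $O(1/\varepsilon)$ are distinct. Consider the guarantee*
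$$R_\gamma(h_\gamma)\le\inf_{h\in\mathcal H_q}R_\gamma(h)+\varepsilon\qquad\text{for all }\gamma\in[0,1]. \tag{3}$$

*(a) For every distribution of $(x,y)$, with probability at least $0.99$ the algorithm reports failure or (3) holds.*

*(b) If the law of $x$ is a $k$-mixture, then for any conditional law of $y$, with probability at least $0.9$ the algorithm returns classifiers satisfying (3).*

Part (a) means that the user need not trust the mixture model, in the spirit of testable learning (Rubinfeld and Vasilyan, 2023).

**Corollary 1 (ideal ROC curve)** *Fix $\varepsilon\in(0,1)$. Suppose that both class-conditional laws are $k$-mixtures and can be sampled. In time quasi-polynomial in $dk$, one can find classifiers with the following property, with probability at least $0.9$. For every linear classifier, with ROC point $(u,v)$, the convex hull of their ROC points contains a point $(u',v')$ with $u'\le u+\varepsilon$ and $v'\ge v-\varepsilon$.*

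*Proof.* Give the two classes equal probability, so that $x$ is a $2k$-mixture, and apply Theorem 1 with $q=1$ and accuracy $\varepsilon/2$. For every $\gamma$, some returned point $(u',v')$ has $\gamma(v-v')+(1-\gamma)(u'-u)\le\varepsilon$. By the minimax theorem, one point of the convex hull satisfies this for all $\gamma$. Take $\gamma=0$ and $\gamma=1$. ∎

One should not expect the returned classifiers to be linear. For every fixed $\delta>0$, it is NP-hard to find a halfspace with error below $1/2-\delta$ on $k$ labeled points when error $\delta$ is possible (Guruswami and Raghavendra, 2009). Replace each point by a very narrow Gaussian. A halfspace that misclassifies the center errs on at least half of that Gaussian. Thus (3) with linear outputs is NP-hard for small fixed $\varepsilon$.

## 3 Building ROC curves from convex cells

### 3.1 Parameters and tools

Fix $\alpha\in(0,\varepsilon/16]$ so small that $\Delta=(4\alpha)^{1/q}$ satisfies $q\Delta(1+\Delta)^{q-1}\le\varepsilon/4$. The following consequence of classical approximation theory is proved in Appendix A.

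**Lemma 1** *There are univariate polynomials $p$ and $e$, depending only on $\alpha$ and $q$, such that $|\operatorname{sign}(t)-p(t)|^q\le e(t)$ for all $t$, and $E\,e(Y)\le\alpha$ for every real log-concave $Y$ with $1/2\le EY^2\le2$.*

Let $n\ge3$ be an upper bound on the degree of $e$. From now on, $C$ denotes constants depending only on $\varepsilon$ and $q$. Put
$$N=\max\{(d+1)k,\,N_0\},\qquad L=\log N,\qquad s=\lceil L\rceil,\qquad R=N^5,\qquad \zeta=\exp(-30L^2).$$
The integer $N_0=N_0(\varepsilon,q)$ is chosen last, so we may always assume that $N$ is large. Note that $k^{1/s}\le 3$ and $\zeta R^{2s}\le1$.

**Pseudo-expectations** We represent a slope and an intercept together by a unit vector $w\in\mathbb R^{d+1}$. For polynomials in $w$, write $F\preceq G$ if $G-F$ is a sum of squares modulo $|w|^2-1$.

A *pseudo-expectation of degree $\ell$* is a linear functional $\tilde E$ on polynomials of degree at most $\ell$ that satisfies $\tilde E1=1$, is nonnegative on squares, and vanishes on multiples of $|w|^2-1$. Evaluation at a unit vector is an example. Within its degree, $\tilde E$ respects $\preceq$ and satisfies the Cauchy–Schwarz inequality. In particular,
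$$|\tilde E\langle T,w^{\otimes r}\rangle|\le\|T\|_F\qquad\text{if }2r\le\ell. \tag{4}$$
Maximizing $\tilde EF$ is a semidefinite program of size $N^{O(\ell)}$.

**Measuring and pinning** A *measurement* is a family of polynomials $a_\omega\succeq0$, certified in degree at most $2n$, with $\int a_\omega\,d\omega=1$ modulo $|w|^2-1$. To measure $\tilde E$, draw $\omega$ with density $\tilde Ea_\omega$, and replace $\tilde E$ by
$$\tilde E_\omega F=\tilde E[a_\omega F]/\tilde E[a_\omega].$$
To *pin* a pseudo-expectation of degree $2n(m+2)$, measure it $t$ times in succession, with $t$ uniform on $\{0,\dots,m-1\}$. The result $\tilde E'$ is a pseudo-expectation of degree at least $6n$. On polynomials of that degree, its average is $\tilde E$.

Finally, Cholesky factorization writes a positive semidefinite matrix as $X=\sum_i\lambda_iw_iw_i^\top$, with unit vectors $w_i$ and $\lambda_i>0$. We call the $w_i$ the *directions* of $X$. Their weights $\lambda_i$ sum to $\operatorname{tr}X$.

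### 3.2 Processing one cell

A cell is a convex set $K\subseteq\mathbb R^d$. It is processed as follows, using parameters $m,U,1/\delta\le L^C$ supplied by Proposition 4. If a matrix to be inverted is singular, the cell is discarded.

1. *Trim.* Draw $N^{21}$ points conditioned on $x\in K$, and write $\bar x=(x,1)$. Let $M=N^{-21}\sum\bar x\bar x^\top$, where the sum is over the points not yet deleted. While some remaining point has $\bar x^\top M^{-1}\bar x>N^8$, delete it and update $M$. Then replace $K$ by its intersection with the ellipsoid $\mathcal E=\{x:\bar x^\top M^{-1}\bar x\le N^8\}$.

2. *Whiten.* Draw a fresh labeled sample $S$ of size $\lceil\exp(L^3)\rceil$ from the trimmed cell, and write $\hat E$ for averages over $S$. Choose linear coordinates $z=A\bar x$ with $\hat Ezz^\top=I$.

3. *Test the tails.* Find $\tilde E$ of degree $4s$ maximizing $\tilde E\hat E(w^\top z)^{2s}$. For every product $W=\prod_i(w^\top z_i)^2$ over fewer than $s$ points of $S$, with repetitions and the empty product allowed, list the directions of $\tilde E[Www^\top]$. Let $w$ maximize $H=(\hat E(w^\top z)^{2s})^{1/2s}$ over the list. If $H\ge L^{10}$, split $K$ into three children at $w^\top z=\pm L^8$, and stop. This is a *tail cut*.

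4. *Test the approximation.* Find $\tilde E$ of degree $2n(m+2)$ maximizing $\tilde E\hat E\,e(w^\top z)$. If its value is at most $3\alpha$, *accept* the cell and stop.

5. *Cut along a random direction.* Pin the solution of step 4 with the measurement $a_i=(w^\top z_i)^2/|S|$, $i\in S$. Draw a direction $w$ of $\tilde E'ww^\top$ with probability equal to its weight. Split $K$ according to $w^\top z$, into slabs of width $\delta$ covering $[-U,U]$ and two outer pieces. This is a *grid cut*.

**Numerical issues** The semidefinite programs are solved by the ellipsoid method in the affine hull of their feasible set, which has the uniform law on the sphere as a relative interior point. We only need a feasible solution within $1/N$ of the optimum. The programs are posed in whitened coordinates, so their cost does not depend on the scales of the components.

### 3.3 Constructing the ROC curve

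**Exploration phase** Starting from $\mathbb R^d$, process cells recursively. Call a move from a cell to a child *informative*, unless it leads to the middle child of a tail cut. With $\iota\ge L^{-C}$ from Proposition 4, put
$$G=\lceil100L/(\alpha\iota)\rceil,\qquad T=N^{4(G+2)},\qquad\eta=1/(NT).$$
Discard a cell if the path to it has more than $G$ informative moves, or more than $N^2$ moves in all. To obtain $b$ points from a cell, draw $\lceil2b/\eta\rceil$ points and keep the first $b$ that lie in it. If there are too few, discard the cell.

At the end, use $N$ fresh points to estimate the probability of the complement of the accepted cells. Report failure if the estimate exceeds $3\alpha$.

**Selection phase** Let $\gamma$ range over a grid of mesh at most $\varepsilon/4$ in $[0,1]$, including the endpoints. Put $c_\gamma(1)=\gamma$ and $c_\gamma(-1)=1-\gamma$. In each accepted cell, minimize
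$$\tfrac12\hat E\big[c_\gamma(y)\,|y-F(z)|\big]$$
to accuracy $\varepsilon/8$, over polynomials $F$ of degree at most $q\deg p$ with coefficients bounded by $N$. Then choose the threshold $\theta$ minimizing the empirical cost of $\operatorname{sign}(F-\theta)$. This is the $L_1$ regression of Kalai et al. (2008), with asymmetric weights.

These rules define $h_\gamma$ on the accepted cells, and we set $h_\gamma=1$ elsewhere. For other values of $\gamma$, use the nearest grid point.

## 4 Analysis of the algorithm

### 4.1 Information carried by the cuts

In this subsection $x$ is a $k$-mixture. Probabilities and expectations are conditional on $x$ lying in the trimmed cell, where its law is again a $k$-mixture. We write $\pi_j>0$ for the weights and $E_j$ for expectation under component $j$, and we put
$$M_j=E_jzz^\top,\qquad Q_j(w)=w^\top M_jw.$$
For a cut of $K$, let $I_K$ be the mutual information between $J$ and the child containing $x$. The hidden components $J_i$ of the sample points are used only in the analysis.

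The first proposition controls the sampling errors (see Appendix A for a proof).

**Proposition 1 (sampling)** *With probability at least $1-\exp(-\sqrt N)$, the matrices in steps 1 and 2 are invertible, trimming removes at most a fraction $2N^{-3}$ of the probability of the cell, $|z|\le R$ on the trimmed cell, and*
$$\|\hat Ez^{\otimes r}-Ez^{\otimes r}\|_F\le\zeta\quad(r\le2s),\qquad\|\hat A_j-\pi_jM_j\|\le\zeta\quad\text{for all }j, \tag{5}$$
*where $\hat A_j=|S|^{-1}\sum_{i:J_i=j}z_iz_i^\top$.*

Propositions 2 and 4 assume these conclusions. The next one shows that the tail test either makes progress or bounds the widths of the components (see Appendix B).

**Proposition 2 (tail cuts)**

*(a) At a tail cut, $I_K$ is at least the total probability of the two outer children. Moreover, some component with $\pi_j\ge R^{-2s}$ has at least a fraction $c$ of its mass outside the middle child.*

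*(b) If no tail cut is made, then $\|w^\top z\|_{2s}\le L^{12}$ for every unit vector $w$, and $\beta_j=\max\{1,\|M_j\|\}$ satisfies*
$$\sum_j\pi_j\beta_j^r\le L^{25r}\qquad(1\le r\le s). \tag{6}$$

By Lemma 1, a component can make $e(w^\top z)$ large on average only if its second moment along $w$ is far from one. The central step is that this remains true for pseudo-expectations (see Appendix C).

**Proposition 3 (one component)** *Let $z\in\mathbb R^{d+1}$ be an affine image of a log-concave vector in $\mathbb R^d$. Put $Q(w)=E(w^\top z)^2$ and $\beta=\max\{1,\|Ezz^\top\|\}$. For every $m\ge1$ and every $\tilde E$ of degree $2n(m+2)$,*
$$\tilde E\,E\,e(w^\top z)\le\alpha+(\beta L)^C\big(\tilde E(Q-1)^2+m^{-1/4}\big).$$

When step 4 does not accept, the components must therefore disagree under $\tilde E$. Step 5 turns this into disagreement along an actual direction (see Appendix C).

**Proposition 4 (grid cuts)** *There are parameters $m,U,1/\delta\le L^C$ and $\iota\in[L^{-C},1]$, determined by $\varepsilon$, $q$ and $N$, such that whenever step 5 is reached, the average of $I_K$ over the randomness of that step is at least $\iota$.*

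### 4.2 Proof of Theorem 1

**Running time** A cell has at most $N$ children. A path is determined by its length and by the positions and outcomes of its at most $G+1$ informative moves. Hence there are at most $T\le\exp(L^C)$ cells. Each uses at most $\exp(L^C)$ samples and operations.

**Part (a)** In an accepted cell, $\hat E\,e(w^\top z)\le4\alpha$ for every unit vector $w$. Write $h\in\mathcal H_q$ as $\Gamma(\sigma_1,\dots,\sigma_q)$, where $\sigma_i=\operatorname{sign}(w_i^\top z)$ and $|w_i|=1$, and extend $\Gamma$ multilinearly. With $p_i=p(w_i^\top z)$, Lemma 1 gives $\hat E|\sigma_i-p_i|^q\le\Delta^q$.

A multilinear function bounded by one on $\{-1,1\}^q$ is bounded by $\prod_l\max\{1,|t_l|\}$ at any point $t$. Apply this to the partial derivatives of $\Gamma$, and change one argument at a time. Hölder's inequality gives
$$\hat E\,|h-\Gamma(p_1,\dots,p_q)|\le\sum_i\hat E\Big[|\sigma_i-p_i|\prod_{l\ne i}(1+|\sigma_l-p_l|)\Big]\le q\Delta(1+\Delta)^{q-1}\le\varepsilon/4.$$
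The polynomial $\Gamma(p_1,\dots,p_q)$ has coefficients at most $C$, so it is feasible in the selection phase.

For $\theta$ uniform on $[-1,1]$, the probability that $\operatorname{sign}(F-\theta)\ne y$ is at most $|y-F|/2$. Thus, for $\gamma$ in the grid, the empirical cost of $h_\gamma$ in the cell exceeds that of $h$ by at most $\varepsilon/4$.

Both classes of classifiers have VC dimension at most $N^C$, and $|S|\ge\exp(L^3)$. By the VC inequality and a union bound over the cells, with probability $1-o(1)$ all empirical costs are within $\varepsilon/8$ of the true conditional costs. With probability $1-o(1)$, the final estimate is also accurate to $\alpha$. In that case, unless failure is reported, the uncovered probability is at most $4\alpha\le\varepsilon/4$. The excess cost is therefore at most $3\varepsilon/4$ on the grid. Since $R_\gamma(h)$ is 1-Lipschitz in $\gamma$, (3) follows.

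**Part (b)** We show that the accepted cells cover most of the probability. Call a processed cell *regular* if two conditions hold:

- the conclusions of Proposition 1 hold for the steps that were carried out;
- rejection sampling succeeded whenever the set sampled had probability at least $\eta$, and failed whenever it had probability below $\eta/4$.

By Proposition 1, the Chernoff bound and a union bound, all cells are regular with probability $1-o(1)$.

Let $\mu$ be the law of $x$. Consider the conditional entropy of $J$ given the current partition, in which trimmed and discarded parts are kept as pieces. It starts at most at $\log k$, is nonnegative, and never increases. Cutting a trimmed cell $K$ lowers it by exactly $\mu(K)I_K$. In every run, therefore,
$$\sum_{K\text{ cut}}\mu(K)I_K\le\log k\le L. \tag{7}$$

Let $Z$ be the sum of $\mu(K')$ over all children $K'$ reached by an informative move from a regular cell. Apply Propositions 2(a) and 4 conditionally on the history at each cut. Together with (7), they give $EZ\le L/\iota$. Hence $Z\le100L/\iota$ with probability at least $0.99$. Assume this, and that all cells are regular. Probability can be lost in four ways.

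- *Too many informative moves.* $Z$ is the mean number of informative moves on the path of a fresh point. By Markov's inequality, the loss is at most $Z/G\le\alpha$.
- *Too many moves.* By Proposition 2(a), each move to a middle child multiplies some $P\{x\in K,J=j\}$ by at most $1-c$, at a time when this quantity is at least $\eta R^{-2s}/4$. These quantities never increase along a path. Each $j$ can thus be used at most $L^C$ times. A path has at most $kL^C+G+1\le N^2$ moves, so nothing is lost.
- *Trimming.* Cells at the same depth are disjoint, so the loss is at most $2N^{-3}(N^2+1)$.
- *Too few sample points.* The loss is at most $T\eta=1/N$.

The total is at most $2\alpha$, so failure is reported with probability at most $0.01+o(1)$. Together with part (a), this proves part (b). ∎

## 5 Conclusion

For mixtures of $k$ log-concave densities, the ideal linear ROC curve can be matched to any fixed additive accuracy in time quasi-polynomial in $dk$, using piecewise polynomial classifiers. One partition, built without labels, serves all cost asymmetries.

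We have not made the dependence of $C$ on $\varepsilon$ and $q$ explicit, and the algorithm is not intended for practical use. Two questions remain open: whether polynomial time suffices at fixed accuracy, and whether relative guarantees are possible near the corners of the ROC plane.

## A Proofs of the approximation and sampling bounds

### A.1 Proof of Lemma 1

We use two classical theorems, valid for every $a>0$.

- Every bounded continuous function can be approximated by polynomials in the norm $\sup_t|f(t)|\exp(-a|t|)$ (see Lubinsky, 2007).
- Every continuous $g$ of polynomial growth has polynomial majorants $e_0\ge g$ with $\int(e_0-g)\exp(-a|t|)\,dt$ arbitrarily small. This is M. Riesz's theorem on one-sided approximation, for a measure determined by its moments (see Freud, 1971, Chapter II).

By (1), there is an absolute $a>0$ such that $E\exp(a|Y|)\le C_0$ for all $Y$ in the lemma. Let $\rho\in(0,1)$, and let $r(t)$ be $t/\rho$ clipped to $[-1,1]$. Choose $p$ with $|r-p|\le\rho\exp(a|t|/q)$, and a continuous $b$ with $1_{|t|\le\rho}\le b\le1_{|t|\le2\rho}$. Put
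$$g(t)=\max_{|t'-t|\le\rho}\big(b(t')+|r(t')-p(t')|\big)^q.$$
Choose a polynomial $e_0\ge g$ with $\int(e_0-g)\exp(-a|t|)\,dt\le\rho^2$. Set $e(t)=E\,e_0(t+\xi)$, where $\xi$ is uniform on $[-\rho,\rho]$. Then $e$ is a polynomial, and
$$e\ge(b+|r-p|)^q\ge|\operatorname{sign}-p|^q.$$
For $\xi$ independent of $Y$, the density of $Y+\xi$ is at most $C_0\rho^{-1}\exp(-a|t|)$. Therefore
$$E\,e(Y)\le C_0\rho+E\,g(Y+\xi)\le C_0\rho+2^q\big(P\{|Y|\le4\rho\}+C_0\rho^q\big).$$
By (1), this is at most $\alpha$ when $\rho$ is small enough. ∎

### A.2 Proof of Proposition 1

We first consider the mixture on the untrimmed cell. Let $\pi_j^0$ be its weights, and let $M_j^0$ be the second moment matrices of $\bar x$ under its components. Except with probability $\exp(-cN)$, the following two statements hold.

- The sample of step 1 estimates to accuracy $N^{-9}$ the probabilities of all events $\{J=j,\ |f(x)|>t\}$ and $\{x\in\mathcal E',\ |f(x)|\ge t\}$, with $f$ affine and $\mathcal E'$ an ellipsoid, and of the event $\{\pi_J^0<N^{-4}\}$. This follows from the VC inequality, since the VC dimensions are $O(N^2)$.
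- Every sample point from component $j$ has $\bar x^\top(M_j^0)^{-1}\bar x\le N^3$. Indeed, this is a sum of $d+1$ squares of affine functions with unit second moment, and (1) applies to each.

Suppose that $\pi_j^0\ge N^{-4}$. By the first statement and the middle inequality in (1), the points of component $j$ contribute at least $c\pi_j^0M_j^0$ to $M$. As long as none of them has been deleted, $M$ is invertible and each of them has $\bar x^\top M^{-1}\bar x\le N^7/c\le N^8$. So none is ever deleted. The other components have total weight at most $N^{-3}$. It follows that $\mathcal E$ has probability at least $1-2N^{-3}$.

Let $f(x)=b^\top\bar x$ with $b^\top Mb=1$, for the final $M$. On $\mathcal E$ we have $f^2\le N^8$. The sample mean of $f^21_{\mathcal E}$ is at least one. Integrating the first statement over $t$ shows that its true mean is at least $1-N^8N^{-9}\ge1/2$. Thus, on the trimmed cell, $\sup f^2\le2N^8Ef^2$ for every affine $f$. Equivalently, the exactly whitened vector has squared norm at most $2N^8$.

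In these exact coordinates, the tensors and matrices in (5) have $\exp(O(L^2))$ entries. Each entry is an average of variables bounded by $\exp(O(L^2))$. Since $|S|\ge\exp(L^3)$, Hoeffding's inequality gives (5) with $4^{-s}\zeta$ in place of $\zeta$, except with probability $\exp(-N)$. The change to the empirically whitened coordinates then has operator norm at most two. This gives (5) and $|z|\le R$. ∎

## B Proof of Proposition 2

### B.1 Part (a)

Let $Y=w^\top z$ and $\sigma_j^2=E_jY^2$. By (5), $EY^2\le2$ and $\|Y\|_{2s}\ge L^{10}-1$. By (1),
$$\sum_j\pi_j(C_0s\sigma_j)^{2s}\ge(L^{10}-1)^{2s}.$$
Hence some $j$ has $\pi_j^{1/2s}\sigma_j\ge2L^8$. For this $j$ we have $\sigma_j\ge2L^8$, and also $\pi_j\ge R^{-2s}$ because $\sigma_j\le R$. By (1), a fraction $c$ of this component lies in $O=\{|Y|>L^8\}$. This proves the second assertion, and shows that $P(O)\ge cR^{-2s}\ge c\exp(-20L^2)$.

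Components with $\sigma_j\le L^4$ contribute at most $2\exp(-cL^4)\le P(O)/2$ to $P(O)$. The event $\{\sigma_J>L^4\}$ thus has probability at least $1/2$ given $O$. Its unconditional probability is at most $2L^{-8}$. By convexity and data processing for relative entropy,
$$I_K\ge P(O)\,\mathrm{KL}\big(P_{J|O}\,\|\,P_J\big)\ge P(O)\big(\tfrac12\log(L^8/2)-\log2\big)\ge P(O).\qquad∎$$

### B.2 Part (b)

Let $\Lambda=C_0L\ge1$ bound the constant in (2), and write $Y=w^\top z$. We first show that
$$E_jY^{2r}\preceq(2\Lambda r^2)^{r-1}Q_j^r\qquad(r\ge1), \tag{8}$$
with a certificate of degree $2r$.

The difference between the two sides of (2) is a positive semidefinite quadratic form in the coefficients of $F$. Substituting $F=Y^r$ therefore gives a sum of squares in $w$. Since the covariance of component $j$ is at most $M_j$, we obtain
$$E_jY^{2r}\preceq(E_jY^r)^2+\Lambda r^2Q_j\,E_jY^{2r-2}\preceq E_jY^{2\lfloor r/2\rfloor}\,E_jY^{2\lceil r/2\rceil}+\Lambda r^2Q_j\,E_jY^{2r-2}.$$
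The second step is the sum-of-squares form of the Cauchy–Schwarz inequality. The case $r=1$ of (8) is an identity. For $r\ge2$, induction bounds each of the last two terms by half the right side of (8).

Now let $\tilde E$ be the solution of step 3. We claim that
$$\pi_j\tilde EQ_j^s\le(6H^2)^s\qquad\text{for every }j. \tag{9}$$
Whitening ensures that $H\ge1$. If $\pi_j<\zeta$, the left side is at most $\zeta R^{2s}\le1$.

Otherwise, put $\hat Q_j=w^\top\hat A_jw/\pi_j$. By (5), $-1\preceq Q_j-\hat Q_j\preceq1$. Let $\lambda$ be the maximum of $\hat Q_j$ on the list, attained at $w_j$. For each product $W$ of step 3, decomposing $\tilde E[Www^\top]$ into its directions gives
$$\tilde E[W\hat Q_j]\le\lambda\,\tilde EW.$$
For $i<s$, the polynomial $\hat Q_j^i$ is a nonnegative combination of such products. By induction, $\tilde E\hat Q_j^i\le\lambda^i$ for all $i\le s$. Consequently
$$\pi_j\tilde EQ_j^s\le\pi_j\tilde E(\hat Q_j+1)^s\le\pi_j(\lambda+1)^s\le\pi_j\big(Q_j(w_j)+2\big)^s\le E\big((w_j^\top z)^2+2\big)^s,$$
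where the last step is Jensen's inequality. By Minkowski's inequality and (5), the last quantity is at most $((H+1)^2+2)^s\le(6H^2)^s$. This proves (9).

Combining the near-optimality of $\tilde E$ with (4), (5), (8) and (9), every unit vector $w$ satisfies
$$E(w^\top z)^{2s}\le1+k(12\Lambda s^2H^2)^s.$$
Thus $\|w^\top z\|_{2s}\le C_0L^{3/2}H\le L^{12}$ when $H<L^{10}$. Taking for $w$ a top eigenvector of $M_j$ gives $\pi_j\|M_j\|^s\le L^{24s}$. Summing over $j$ proves (6) for $r=s$, and Jensen's inequality gives it for smaller $r$. ∎

## C Proofs for the grid cuts

### C.1 Two lemmas

Say that a polynomial has *size at most $b$* if it equals $\langle w^{\otimes i},Aw^{\otimes l}\rangle$, with $0\le i,l\le n$ and $\|A\|\le b$. Such a polynomial $F$ satisfies $b\pm F\succeq0$ in degree $2n$, and $F^2\preceq b^2$ in degree $2(i+l)$. The first lemma is the argument of Brandão and Harrow (2013) in our notation.

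**Lemma 2 (pinning)** *Let $\tilde E'$ be obtained by pinning with a measurement $(a_\omega)$. There is $\tau\in[0,2]$, determined by $\tilde E'$, with $E\tau^2\le CL/m$, such that for all polynomials $F_\omega$ of size at most $b_\omega$,*
$$\Big|\int\tilde E'\big[a_\omega(F_\omega-\tilde E'F_\omega)\big]\,d\omega\Big|\le(n+1)\,\tau\Big(\int b_\omega^2\,\tilde E'a_\omega\,d\omega\Big)^{1/2}.$$

*Proof.* Let $\phi=(1,w,\dots,w^{\otimes n})/\sqrt{n+1}$. A pseudo-expectation defines a positive semidefinite matrix $X=\tilde E\phi\phi^\top$ of trace one. Its entropy $\mathcal S(X)=-\operatorname{tr}X\log X$ lies in $[0,CL]$.

After one measurement, the new matrix $X_\omega$ has mean $X$. The quantum Pinsker inequality (see Watrous, 2018) gives
$$\mathcal S(X)-E_\omega\mathcal S(X_\omega)=E_\omega\operatorname{tr}X_\omega(\log X_\omega-\log X)\ge\tfrac12E_\omega\|X_\omega-X\|_1^2,$$
where $\|\cdot\|_1$ is the trace norm. Define $\tau^2=E_\omega\|X_\omega-X\|_1^2$ at $\tilde E'$. Summing over $m$ successive measurements gives $E\tau^2\le CL/m$.

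Finally, $F_\omega=\phi^\top A_\omega\phi$ with $\|A_\omega\|\le(n+1)b_\omega$. The integral in the statement equals $E_\omega\langle A_\omega,X_\omega-X\rangle$, and the Cauchy–Schwarz inequality finishes the proof. ∎

Let $\kappa_r$ be the $r$th cumulant tensor of $z$. A *flattening* of $\kappa_r$ is the matrix obtained by dividing its indices into two nonempty groups.

**Lemma 3 (cumulants)** *In the setting of Proposition 3, there is $B$ with $L\le B\le(\beta L)^C$ such that $|\kappa_1|\le B$, and every flattening of $\kappa_r$, for $2\le r\le n$, has operator norm at most $B$.*

*Proof.* We have $|\kappa_1|\le\sqrt\beta$. Put $\psi(\theta)=\log E\exp(\theta^\top z)$, and define the Appell tensors
$$\mathcal A_i(z)=\nabla_\theta^i\exp(\theta^\top z-\psi(\theta))\big|_{\theta=0}.$$
They have mean zero for $i\ge1$. For a symmetric tensor $V$, the derivative of $\langle V,\mathcal A_i\rangle$ in a direction $b$ is $i\langle V(b,\cdot),\mathcal A_{i-1}\rangle$. Applying (2) repeatedly gives
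$$E\langle V,\mathcal A_i\rangle^2\le(C_0\beta L)^i(i!)^2\|V\|_F^2.$$
Hence the matrix $E[\mathcal A_i\otimes\mathcal A_l]$ has norm at most $i!\,l!\,(C_0\beta L)^{(i+l)/2}$.

This matrix is the mixed derivative at zero of $\exp(\psi(\theta+\theta')-\psi(\theta)-\psi(\theta'))$. It is therefore a sum of products of cumulants, over the partitions of the $i+l$ indices in which every block meets both groups. The partition with one block contributes the flattening of $\kappa_{i+l}$. Every other term is, up to permutations of rows and columns, a Kronecker product of flattenings of lower order. Induction on $i+l$ completes the proof. ∎

### C.2 Proof of Proposition 3

Write $\kappa_r(w)=\kappa_r(w,\dots,w)$. This is the $r$th cumulant of $w^\top z$, and it has size at most $B$. Moments are polynomials in cumulants, so
$$E\,e(w^\top z)=\Phi(\kappa_1(w),\dots,\kappa_n(w))$$
for a polynomial $\Phi$ that depends only on $e$. Each of its monomials has degree at most $n$ in $w$.

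For the purpose of the proof only, pin $\tilde E$ with the equal-weight combination of the following $n+1$ measurements:

- for each $r\le n$, the pair $(1\pm\kappa_r(w)/B)/2$;
- the family $a_g=(1+g^\top w)^2/2$, with $g$ standard Gaussian in $\mathbb R^{d+1}$.

By setting $F_\omega=0$ on the other outcomes, we can apply Lemma 2 to each of these measurements separately, at the cost of a constant factor. Put $\bar w=\tilde E'w$ and $\Omega=\tilde E'(w-\bar w)(w-\bar w)^\top$. Then $|\bar w|\le1$, and $\Omega$ is positive semidefinite.

**The cumulants are nearly constant** Use the $r$th pair with $F_\pm=\pm B\kappa_r(w)$. This gives
$$\tilde E'\big(\kappa_r(w)-\tilde E'\kappa_r(w)\big)^2\le CB^2\tau. \tag{10}$$

**The covariance of $w$ is small** The Gaussian measurement satisfies $E_g[g\,a_g]=w$. Its outcome density $\tilde E'a_g$ has Gaussian $L_2$ norm at most three. The last factor in Lemma 2 is thus at most $2(E_gb_g^4)^{1/4}$. For a unit vector $b$, take $F_g=(b^\top g)(b^\top w)$. The integral in Lemma 2 is then $b^\top\Omega b$, so
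$$\|\Omega\|\le C\tau. \tag{11}$$

**Higher cumulants are determined by $\bar w$** Let $r\ge3$ and take $F_g=\kappa_r(g,w,\dots,w)$. Its size is at most $\|\sum_ig_iA_i\|$, where $A_i$ is the $i$th slice of $\kappa_r$, flattened into one index against $r-2$. Both $\sum_iA_iA_i^\top$ and $\sum_iA_i^\top A_i$ are Gram matrices of flattenings of $\kappa_r$, so their norms are at most $B^2$. The tail bound for matrix Gaussian series (Tropp, 2012) gives
$$P\Big\{\Big\|\sum_ig_iA_i\Big\|\ge t\Big\}\le2N^n\exp(-t^2/2B^2).$$
The fourth moment of this norm is therefore at most $CB^4L^2$, and Lemma 2 yields
$$\big|\tilde E'\kappa_r(w)-\tilde E'\kappa_r(\bar w,w,\dots,w)\big|\le CB\sqrt L\,\tau. \tag{12}$$

Now replace the remaining copies of $w$ by $\bar w$, one at a time. Each difference has the form $\tilde E'V(w-\bar w,w,\dots,w)$, where $V$ is $\kappa_r$ contracted with at least one copy of $\bar w$. By Lemma 3, $\|V\|_F\le B$. By the Cauchy–Schwarz inequality, the square of the difference is at most
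$$\tilde E'\|V(w-\bar w,\cdot)\|_F^2\le B^2\|\Omega\|. \tag{13}$$

**Comparison with a true log-concave law** Put $y_2=\tilde E'\kappa_2(w)$, and $y_r=\kappa_r(\bar w)$ for $r\ne2$. Then $|y_r|\le B$. Since $\tau\le2$, the bounds (10)–(13) give
$$\tilde E'(\kappa_r(w)-y_r)^2\le B^C\tau\qquad(1\le r\le n).$$
Replace the factors of each monomial of $\Phi$ one at a time, using the Cauchy–Schwarz inequality and $\kappa_r(w)^2\preceq B^2$. We obtain
$$\big|\tilde E'E\,e(w^\top z)-\Phi(y_1,\dots,y_n)\big|\le B^C\sqrt\tau. \tag{14}$$

Since $y_2-\kappa_2(\bar w)=\langle\kappa_2,\Omega\rangle\ge0$, the numbers $y_r$ are the cumulants of the log-concave variable
$$Y=\bar w^\top z+\langle\kappa_2,\Omega\rangle^{1/2}\xi,$$
where $\xi$ is an independent standard Gaussian. Hence $\Phi(y)=E\,e(Y)$. By Lemma 1, this is at most $\alpha$ when $EY^2\in[1/2,2]$, and it is at most $B^C$ in every case. Thus
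$$\Phi(y)\le\alpha+B^C(EY^2-1)^2.$$
Finally, $Q=\kappa_1(w)^2+\kappa_2(w)$, so $EY^2=\tilde E'Q-\tilde E'(\kappa_1(w)-y_1)^2$. It follows that
$$(EY^2-1)^2\le2\tilde E'(Q-1)^2+B^C\tau.$$
Combine these bounds with (14) and average over the pinning. The average of $\tilde E'$ is $\tilde E$, and $E\sqrt\tau\le(CL/m)^{1/4}$. ∎

### C.3 Proof of Proposition 4

Step 5 is reached only if no tail cut was made, so (6) holds. None of the constants below depends on $m$. We take $m$ to be a sufficiently large power of $L$, rounded up.

**The components disagree under $\tilde E$** The cell was not accepted. By (4) and (5), $\tilde EE\,e(w^\top z)\ge5\alpha/2$. Put $V_j=\tilde E(Q_j-1)^2\le\beta_j^2$. Apply Proposition 3 to each component and average with weights $\pi_j$. By (6), the terms in $m^{-1/4}$ total at most $\alpha/2$. Therefore
$$\alpha\le\sum_j\pi_j(\beta_jL)^CV_j\le\Big(\sum_j\pi_j(\beta_jL)^{2C}\beta_j^2\Big)^{1/2}\Big(\sum_j\pi_jV_j\Big)^{1/2}.$$
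Using (6) again, there is a constant $C_1$ with
$$\sum_j\pi_jV_j\ge L^{-C_1}. \tag{15}$$

**They disagree along the chosen direction** Let $\tilde E'$ now be the result of step 5. Apply Lemma 2 with $F_i=Q_{J_i}$. The integral there equals
$$\sum_j\tilde E'\big[(w^\top\hat A_jw)(Q_j-\tilde E'Q_j)\big].$$
The square of the last factor in the lemma is at most $\sum_j\|\hat A_j\|\,\|M_j\|^2\le L^C$, by (5) and (6). Replacing each $\hat A_j$ by $\pi_jM_j$ changes the displayed sum by at most $k\zeta R^2$. Hence
$$\sum_j\pi_j\tilde E'(Q_j-\tilde E'Q_j)^2\le L^C\tau+k\zeta R^2.$$
For large enough $m$, the average of the right side is at most $L^{-C_1}/2$.

Let $D=\tilde E'Q_J-1$, where $J$ has law $\pi$ and is independent of the pinning. Subtracting the last bound from (15) gives $ED^2\ge L^{-C_1}/2$. Also $E|D|^3\le L^{75}$ by (6). By the Cauchy–Schwarz inequality,
$$E|D|\ge(ED^2)^2/E|D|^3\ge\rho,\qquad\text{where }\rho=L^{-2C_1-76}.$$
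Given $\tilde E'$, the direction $w$ drawn in step 5 satisfies $E_wQ_j(w)=\tilde E'Q_j$. Jensen's inequality then shows that, on average over all of step 5,
$$E\sum_j\pi_j|Q_j(w)-1|\ge\rho. \tag{16}$$

**The cut detects the disagreement** Fix $w$ and let $Y=w^\top z$, so that $EY^4\le L^{48}$. Choose integers $U,1/\delta\le L^C$ with $L^{48}/U^2\le\rho/16$ and $2U\delta\le\rho/16$. On each slab, let $\chi$ be the square of the midpoint of the corresponding interval, and let $\chi=0$ on the two outer pieces. Then $\chi$ is a function of the child, $0\le\chi\le U^2$, and $E|Y^2-\chi|\le\rho/8$.

Since $|EY^2-1|\le\zeta$, the triangle inequality and Pinsker's inequality give
$$\sum_j\pi_j|Q_j(w)-1|\le\rho/4+\zeta+\sum_j\pi_j|E_j\chi-E\chi|\le\rho/2+U^2\sqrt{I_K/2}.$$
Average over step 5 and use (16). By Jensen's inequality,
$$E\,I_K\ge\frac{\rho^2}{2U^4}.$$
We take $\iota$ to be the right side, which is at least $L^{-C}$. ∎
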